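# Inexact Uzawa Algorithms with $k$ Inner Steps for Nonsymmetric Saddle Point Problems: Resonance and the Largest Safe Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider saddle point problems whose upper left block has a positive definite symmetric part, with the inf-sup condition and properly scaled preconditioners. The inexact Uzawa algorithm is known to converge with one inner Richardson step and with sufficiently many. We ask whether it converges for every number of steps in between, and show that it need not. Let $\alpha$ measure the nonsymmetry and $\beta$ the quality of the inner preconditioner, and let the inner step size be $\delta\le 1/(\alpha^2\beta)$. We prove that the largest outer step size which is safe for all such problems and all numbers of inner steps is $1/(\alpha\log(1+\min\{\alpha,\beta\}))$, up to absolute constant factors. For $\beta=1$ it is asymptotic to $\pi(2-\delta\alpha^2)/\alpha$ as $\alpha\to\infty$. We also show that an arbitrary inner solver with relative energy error $\varepsilon$ guarantees convergence with outer step size $\tau$ exactly when $\varepsilon<(2-\tau)/(2+\tau)$, whatever the nonsymmetry. An Oseen problem on which additional inner steps cause divergence is given.

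**Key words.** nonsymmetric saddle point problems, inexact Uzawa algorithm, inner iterations, resonance, Oseen equations.

**AMS subject classifications.** 65F10, 65N22.

## 1 Introduction

This paper studies how the convergence of the inexact Uzawa method depends on the number of inner iterations. Let $H_1$ and $H_2$ be real finite dimensional Hilbert spaces, and consider

$$
\begin{pmatrix}A&B^T\\ B&0\end{pmatrix}\begin{pmatrix}X\\ Y\end{pmatrix}=\begin{pmatrix}F\\ G\end{pmatrix}. \tag{1.1}
$$

We use the hypotheses of Bramble, Pasciak and Vassilev [7]. The operator $A_s=(A+A^T)/2$ and the preconditioners $A_0$ and $Q_B$ are symmetric and positive definite. For some $\alpha,\beta\ge1$ and $\gamma\in[0,1)$, and all $U,V\in H_1$ and $W\in H_2$,

$$
(AU,V)\le\alpha\,(A_sU,U)^{1/2}(A_sV,V)^{1/2}, \tag{1.2}
$$

$$
(A_0V,V)\le(A_sV,V)\le\beta\,(A_0V,V), \tag{1.3}
$$

$$
(1-\gamma)(Q_BW,W)\le(BA_s^{-1}B^TW,W)\le(Q_BW,W). \tag{1.4}
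$$

For the Oseen equations, $\alpha$ grows like the Reynolds number. The method of interest is the following.

**Algorithm 1.1 ($k$-step inexact Uzawa).** *Given $(X_i,Y_i)$, set $X^0=X_i$ and compute*

$$
\begin{aligned}
X^{j+1}&=X^j+\delta A_0^{-1}(F-AX^j-B^TY_i),\qquad j=0,\dots,k-1,\\
X_{i+1}&=X^k,\qquad Y_{i+1}=Y_i+\tau Q_B^{-1}(BX_{i+1}-G).
\end{aligned}
$$

Whenever this algorithm is discussed, we assume that

$$
0<\delta\le 1/(\alpha^2\beta). \tag{1.5}
$$

This makes the inner iteration a contraction. Convergence always means convergence from every starting pair.

The two ends of this family are analyzed in [7]. For $k=1$ the method converges if $\delta\le1/(3\alpha^2\beta^2)$ and $\tau\le1/(4\beta)$. A second theorem covers $k$ so large that the inner problem is solved accurately. One would expect intermediate values of $k$ to be harmless, since each additional step reduces the inner error.

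To test this, let $\tau^*(\alpha,\beta,\delta)$ be the supremum of those $\tau>0$ for which Algorithm 1.1 converges for **every** $k\ge1$ on every problem satisfying (1.2)–(1.4) with some $\gamma<1$. These $\tau$ form an interval, because enlarging $Q_B$ preserves (1.4) with a larger $\gamma$. Put

$$
\Lambda=\log(1+\min\{\alpha,\beta\}).
$$

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for all $\alpha,\beta\ge1$ and all $\delta$ satisfying (1.5),*

$$
\frac{c}{\alpha\Lambda}\le\tau^*(\alpha,\beta,\delta)\le\frac{C}{\alpha\Lambda}. \tag{1.6}
$$

*Moreover, as $\alpha\to\infty$, uniformly in $0<\delta\le\alpha^{-2}$,*

$$
\tau^*(\alpha,1,\delta)=(1+o(1))\,\frac{\pi(2-\delta\alpha^2)}{\alpha}. \tag{1.7}
$$

Thus, even when $A_0=A_s$, no positive outer step size is safe for all $k$ and all $\alpha$, although $\tau=1/4$ is safe both for $k=1$ and for the exact method. The failure is a resonance. It occurs when the inner iteration rotates an error component through a whole number of turns between two updates of $Y$. A weaker preconditioner allows many components to resonate at once, and this produces the logarithm.

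For symmetric $A$, inexact Uzawa methods [1] were analyzed in [6, 11, 12, 14]. Bacuta [2] showed that an inner tolerance below $1/3$ suffices there. For nonsymmetric $A$, the multistep theorem of [7] requires $\tau\le(1-\gamma)/\alpha^2$ and a tolerance below $(1-\gamma)/(2\alpha^2)$. Stabilized problems and variable parameters are treated in [9, 15, 16], and residual reduction methods in [3, 17]. Theorem 2.1 below removes both $\alpha$ and $\gamma$ from the convergence condition.

Fixed numbers of warm started inner steps have also been studied for nested primal-dual methods [10] and, through an eigenvalue equation, for one-shot inversion methods [5]. We know of no earlier determination of $\tau^*$, or proof that intermediate $k$ can fail in Algorithm 1.1. The mechanism is analogous to the resonances of multiple time stepping [4], and our expansion (3.6) is a discrete form of the aliasing formula for sampled systems [8].

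Section 2 treats arbitrary inner solvers. Section 3 proves convergence for all $k$, with a rate. Section 4 constructs the divergent examples and completes the proof of Theorem 1.1. Section 5 gives an application to the Oseen equations and a modification that removes the resonance.

## 2 Analysis of the multistep method with an arbitrary inner solver

We equip $H_1$ and $H_2$ with the inner products $(A_0\cdot,\cdot)$ and $(Q_B\cdot,\cdot)$, and replace $A$ and $B$ by $A_0^{-1}A$ and $Q_B^{-1}B$. This reduces everything to the case $A_0=I$, $Q_B=I$, which we assume in all proofs. Write

$$
|x|^2=(x,x),\qquad \|x\|^2=(A_sx,x),\qquad \|x\|_*^2=(A_s^{-1}x,x).
$$

The hypotheses give

$$
\|x\|_*\le|x|\le\|x\|,\qquad |x|^2\le\beta\|x\|_*^2,\qquad \|Ax\|_*\le\alpha\|x\|, \tag{2.1}
$$

$$
|Bx|\le\|x\|,\qquad (1-\gamma)|y|^2\le\|B^Ty\|_*^2\le|y|^2. \tag{2.2}
$$

The errors are $x_i=X_i-X$ and $y_i=Y_i-Y$. Since $(A^{-1}g,g)=\|A^{-1}g\|^2$, the operator $BA^{-1}B^T$ is invertible.

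Let $\Psi_i$ be maps, not necessarily linear, such that for some $\varepsilon\in[0,1)$,

$$
\|\Psi_i(\phi)-A^{-1}\phi\|\le\varepsilon\|A^{-1}\phi\|\quad\text{for all }\phi\in H_1. \tag{2.3}
$$

**Algorithm 2.1 (Multistep inexact Uzawa).**

$$
X_{i+1}=X_i+\Psi_i(F-AX_i-B^TY_i),\qquad Y_{i+1}=Y_i+\tau Q_B^{-1}(BX_{i+1}-G).
$$

**Theorem 2.1.** *Assume (1.2), (1.4) and (2.3), and let*

$$
0<\tau<2\,\frac{1-\varepsilon}{1+\varepsilon}. \tag{2.4}
$$

*Then Algorithm 2.1 converges. More precisely, set*

$$
\theta=1-\frac{\tau(1+\varepsilon)}{2(1-\varepsilon)},\qquad \lambda=\frac{2-\theta-\tau}{2-\theta+\tau},\qquad u_i=A^{-1}B^Ty_i .
$$

*Then $\Phi_i=\lambda\|x_i+u_i\|^2+|Bu_i|^2$ satisfies*

$$
\Phi_{i+1}\le\Big(1-\frac{\theta\tau(1-\gamma)}{24\alpha^2}\Big)\Phi_i .
$$

*If $\tau\ge2(1-\varepsilon)/(1+\varepsilon)$, convergence fails for some problem and some linear inner solver satisfying the hypotheses.*

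**Remark 2.1.** Condition (2.4) is equivalent to $\varepsilon<(2-\tau)/(2+\tau)$. For symmetric $A$ this is the threshold of [2], which equals $1/3$ at $\tau=1$. The new assertion is that it is unaffected by the skew part. The Schur complement residual $|Bu_i|$ is also the quantity monitored in [3, 17].

**Proof.** Let $z_i=x_i+u_i$. By (2.3), $x_{i+1}=w-u_i$ with $\|w\|\le\varepsilon\|z_i\|$. With $d=u_{i+1}-u_i$, we have

$$
z_{i+1}=w+d,\qquad Ad=\tau B^TBx_{i+1}.
$$

Testing the second identity with $d$ gives $\|d\|^2=\tau(Bw,Bd)-\tau(Bu_i,Bd)$. Hence, by (2.2),

$$
|Bu_{i+1}|^2-|Bu_i|^2\le2\|w\|\|d\|+(1-2/\tau)\|d\|^2 .
$$

Add $\lambda\|z_{i+1}\|^2\le\lambda(\|w\|+\|d\|)^2$ and use

$$
2(1+\lambda)\|w\|\|d\|\le\frac{1-\lambda^2}{\lambda}\|w\|^2+\frac{\lambda(1+\lambda)}{1-\lambda}\|d\|^2 .
$$

Since $(1+\lambda)/(1-\lambda)=(2-\theta)/\tau$, the result is

$$
\Phi_{i+1}\le|Bu_i|^2+\lambda^{-1}\|w\|^2-\frac\theta\tau\|d\|^2 .
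$$

Next, $\varepsilon=(2-2\theta-\tau)/(2-2\theta+\tau)$, so that $\lambda-\varepsilon\ge\tau\theta/8$. In particular, $\lambda^{-1}\|w\|^2\le\varepsilon\|z_i\|^2$. By (2.1) and (2.2), $\alpha^2\|d\|^2\ge\tau^2(1-\gamma)|Bx_{i+1}|^2$. Therefore

$$
\Phi_{i+1}\le\Phi_i-\frac{\theta\tau(1-\gamma)}{\alpha^2}\Big(\tfrac18\|z_i\|^2+|Bx_{i+1}|^2\Big).
$$

Since $Bu_i=Bw-Bx_{i+1}$, we have $\Phi_i\le3\|z_i\|^2+2|Bx_{i+1}|^2$, and the estimate follows. It implies convergence because $\Phi_i^{1/2}$ is a norm of $(x_i,y_i)$.

For the last assertion, take $A=B=1$ and $\Psi_i(\phi)=(1+\varepsilon)\phi$. The characteristic polynomial $(\zeta-1)(\zeta+\varepsilon)+\tau(1+\varepsilon)\zeta$ is nonpositive at $\zeta=-1$, so it has a root in $(-\infty,-1]$. $\square$

## 3 Analysis of the $k$-step method

For small $k$, the tolerance achieved by Algorithm 1.1 can be $1-O(\alpha^{-2})$, or can exceed one when $\beta>1$. Theorem 2.1 therefore does not give the lower bound in (1.6). That bound is contained in the main result of this section.

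**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. If (1.2)–(1.5) hold and $0<\tau\le c/(\alpha\Lambda)$, then for every $k\ge1$ the error propagation operator of Algorithm 1.1 has spectral radius at most*

$$
\exp\Big(-\frac1{64}\min\Big\{k\delta,\ \frac{\tau(1-\gamma)}{\alpha^2}\Big\}\Big). \tag{3.1}
$$

**Remark 3.1.** Neither term of the minimum can be dropped. If $A=A_0$ and $B$ has a nontrivial kernel, then $(1-\delta)^k$ is an eigenvalue. If $A=1+\mathrm i\sqrt{\alpha^2-1}$ and $B=\sqrt{1-\gamma}$, an eigenvalue tends to $1-\tau(1-\gamma)/A$ as $k\to\infty$.

We complexify the spaces, with inner products linear in the first argument. The letter $C$ denotes absolute constants. Put

$$
t=k\delta,\qquad R=I-\delta A,\qquad E=R^k,\qquad [\![S]\!]=\sup_{g\ne0}\frac{\|Sg\|}{\|g\|_*}.
$$

The errors satisfy

$$
x_{i+1}=Ex_i-(I-E)A^{-1}B^Ty_i,\qquad y_{i+1}=y_i+\tau Bx_{i+1}. \tag{3.2}
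$$

By (2.1) and (1.5), $\delta|Ax|^2\le\|x\|^2$. Thus

$$
|Rx|^2\le|x|^2-\delta\|x\|^2\le(1-\delta)|x|^2. \tag{3.3}
$$

For $|\eta|^2\ge1-\delta/2$, we may therefore define

$$
T(\eta)=\delta\eta(\eta-R)^{-1}=\eta(z+A)^{-1},\qquad z=(\eta-1)/\delta .
$$

Note that $|\eta|\ge1/\sqrt2$ on this set.

**Lemma 3.1.** *If $|\eta|^2\ge1-\delta/2$ and $v=T(\eta)g$, then $\operatorname{Re}(v,g)\ge\frac14\|v\|^2$. Consequently, $[\![T(\eta)]\!]\le4$.*

**Proof.** We have $\eta(v-\delta g)=Rv$. By (3.3),

$$
|v|^2-2\delta\operatorname{Re}(v,g)\le|v-\delta g|^2\le\frac{|v|^2-\delta\|v\|^2}{1-\delta/2}.
$$

Hence $2\operatorname{Re}(v,g)\ge(\|v\|^2-\frac12|v|^2)/(1-\delta/2)\ge\frac12\|v\|^2$. $\square$

Now let $\zeta=r^ke^{\mathrm i\psi}$ with $r>0$, $r^2\ge1-\delta/2$ and $\psi\in(-\pi,\pi]$. Its $k$-th roots are

$$
\eta_n=re^{\mathrm i\phi_n},\qquad \phi_n=(\psi+2\pi n)/k\in(-\pi,\pi].
$$

The indices satisfy $|n|\le k/2$. Set $s_n=k(\eta_n-1)$. Every nonzero $\eta$ with argument $\phi\in(-\pi,\pi]$ satisfies

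$$
|\eta-1|\ge|\phi|/\pi,\qquad |1-\eta^{-1}|\ge|\phi|/\pi. \tag{3.4}
$$

In particular, $|s_n|\ge|n|$. Define

$$
\Sigma=\sum_{n\ne0}\frac{T(\eta_n)}{s_n}. \tag{3.5}
$$

**Lemma 3.2.** *Such a number $\zeta$ is an eigenvalue of (3.2) if and only if $\zeta\ne1$ and, for some $y\ne0$,*

$$
y+\tau B\Big(\frac{T(\eta_0)}{s_0}+\Sigma\Big)B^Ty=0. \tag{3.6}
$$

**Proof.** By (3.3), $\zeta-E$ is invertible. The eigenvalue equations are therefore equivalent to

$$
x=-(\zeta-E)^{-1}(I-E)A^{-1}B^Ty,\qquad (\zeta-1)y=\tau\zeta Bx,\qquad y\ne0 .
$$

The value $\zeta=1$ would give $BA^{-1}B^Ty=0$, which is impossible. For $\zeta\neq1$, the partial fraction identity $\zeta/(\zeta-w^k)=k^{-1}\sum_n\eta_n/(\eta_n-w)$ gives

$$
\frac{\zeta}{\zeta-1}(\zeta-E)^{-1}(I-E)
=\frac1k\sum_n\Big(\frac{\eta_n}{\eta_n-1}-\eta_n(\eta_n-R)^{-1}\Big)
=\sum_n\frac{T(\eta_n)A}{s_n}.
$$

Eliminating $x$ yields (3.6). $\square$

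Estimating (3.5) term by term gives a bound of order $\log k$. Cancellation improves this to a bound independent of $k$.

**Lemma 3.3.** $[\![\Sigma]\!]\le C\Lambda$.

**Proof.** Let $N=\lceil\min\{\alpha,\beta\}\rceil$. If $k\le4N$, the claim follows from Lemma 3.1 and $|s_n|\ge|n|$. Assume $k>4N$. The same argument bounds the terms with $|n|\le N$ by $C\Lambda$. We show that the remaining terms have a bounded sum.

Fix $g,h$ with $\|g\|_*=\|h\|_*=1$, and put

$$
\chi(\phi)=(T(re^{\mathrm i\phi})g,h),\qquad f(\phi)=\frac{\chi(\phi)}{re^{\mathrm i\phi}-1}.
$$

Direct differentiation gives

$$
\eta T'(\eta)=\frac{TAT-T}{\eta-1}=-\frac{TRT}{\delta\eta}.
$$

The first form, Lemma 3.1 and (3.4) show that $|\chi'(\phi)|\le20\pi\alpha/|\phi|$. To use the second form, expand $T(\eta)=\delta\sum_{j\ge0}\eta^{-j}R^j$. By Parseval's identity, (3.3) and (2.1),

$$
\int_{-\pi}^{\pi}|Tg|^2\,d\phi\le\frac{2\pi\delta^2|g|^2}{1-(1-\delta)/r^2}\le4\pi\delta\beta .
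$$

The same bound holds for $T^*h$, so the Schwarz inequality gives $\int_{-\pi}^\pi|\chi'|\,d\phi\le C\beta$.

Let $\omega=(2N+1)\pi/k$. The angles $\phi_n$ with $|n|>N$ are the midpoints of arcs of length $2\pi/k$. These arcs tile the set $J$ of angles whose distance on the circle from $\phi_0$ is at least $\omega$. On $J$ we have $|\phi|\ge2\pi N/k$, and (3.4) gives

$$
|f'|\le\frac{\pi|\chi'|}{|\phi|}+\frac{4\pi^2}{\phi^2}.
$$

Using either of the two bounds for $\chi'$, we obtain

$$
\Big|\frac1k\sum_{|n|>N}f(\phi_n)-\frac1{2\pi}\int_Jf\,d\phi\Big|\le\frac1k\int_J|f'|\,d\phi\le C\,\frac{\min\{\alpha,\beta\}}{N}\le C .
$$

Replacing $J$ by $J_0=\{\omega\le|\phi|\le\pi\}$ changes the integral by at most $C$. Indeed, the two sets differ by measure at most $2\pi/k$, on which $|f|\le Ck/N$.

Finally, the integral over $J_0$ is the contour integral of

$$
\frac{(T(\eta)g,h)}{\mathrm i\eta(\eta-1)}
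$$

along an arc of $|\eta|=r$. Let $d=|re^{\mathrm i\omega}-1|$. The integrand is analytic outside the union of the discs $|\eta|<r$ and $|\eta-1|<d$, and is $O(|\eta|^{-2})$ at infinity. The boundary of this union consists of our arc and an arc of $|\eta-1|=d$ on which $|\eta|\ge r$. On the latter, the integrand is at most $4\sqrt2/d$ in modulus. By Cauchy's theorem, $|\int_{J_0}f\,d\phi|\le8\sqrt2\,\pi$. $\square$

**Lemma 3.4.** *If $|s_0|\le1$ and $v=T(\eta_0)g$, then $\|\Sigma g\|\le C\alpha\Lambda\|v\|$.*

**Proof.** Write $T_n=T(\eta_n)$ and $z_n=s_n/t$. We have $\eta_0g=(z_0+A)v$ and $z_nT_nv=\eta_nv-T_nAv$. Hence

$$
\eta_0\Sigma g=\Sigma Av+s_0\sum_{n\ne0}\frac{\eta_nv-T_nAv}{s_n^2}.
$$

Divide by $\eta_0$, recalling that $|\eta_n|=|\eta_0|\ge1/\sqrt2$. The claim follows from Lemmas 3.1 and 3.3, the bound $\|Av\|_*\le\alpha\|v\|$, and $|s_n|\ge|n|$. $\square$

**Lemma 3.5.** *Let $\zeta$ and $y$ satisfy (3.6), and suppose that $\tau[\![\Sigma]\!]\le1/2$. Put $g=B^Ty$ and $v=T(\eta_0)g$. Then $|s_0|\le8\tau$. If in addition $\|\Sigma g\|\le L\|v\|$ and $\tau(1+L)\le1/16$, then $|\zeta|$ is bounded by (3.1).*

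**Proof.** Normalize $|y|=1$, so that $\|g\|_*\le1$. Let $\sigma=\tau\|v\|^2$. Testing (3.6) with $y$ gives

$$
s_0+\tau(v,g)+\tau s_0(\Sigma g,g)=0. \tag{3.7}
$$

Consequently,

$$
|s_0|\le2\tau|(v,g)|\le2\tau\|v\|\le8\tau. \tag{3.8}
$$

Taking real parts in (3.7), and using Lemma 3.1 and (3.8), we find $\operatorname{Re}s_0\le-\sigma(\frac14-2\tau L)$. Since $|s_0|^2\le4\tau\sigma$,

$$
|\eta_0|^2=1+\frac{2\operatorname{Re}s_0}{k}+\frac{|s_0|^2}{k^2}
\le1-\frac\sigma k\Big(\frac12-4\tau L-4\tau\Big)\le1-\frac{\sigma}{4k}.
$$

Thus $|\zeta|\le e^{-\sigma/8}$. This proves the claim if $\sigma\ge t/6$.

Suppose that $\sigma<t/6$, and let $z_0=s_0/t$. From $\eta_0g=(z_0+A)v$ and (2.1),

$$
\|g\|_*\le\sqrt2\,(|z_0|+\alpha)\|v\| .
$$

The first inequality of (3.8) now gives $t|z_0|\le2\sqrt2\,\sigma(|z_0|+\alpha)$, whence $|z_0|\le\alpha$. Therefore $1-\gamma\le\|g\|_*^2\le8\alpha^2\|v\|^2$. So $\sigma\ge\tau(1-\gamma)/(8\alpha^2)$, and the claim follows again. $\square$

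**Proof (of Theorem 3.1).** An eigenvalue with $|\zeta|^2<(1-\delta/2)^k$ satisfies $|\zeta|\le e^{-t/4}$. Every other eigenvalue satisfies (3.6). For $c$ small enough, Lemma 3.3 gives $\tau[\![\Sigma]\!]\le1/2$, and so $|s_0|\le8\tau\le1$. Lemma 3.4 then supplies $L=C\alpha\Lambda$, and Lemma 3.5 applies. $\square$

When $\beta=1$, no restriction involving $\alpha$ is needed before the first full turn.

**Proposition 3.1.** *For each $\vartheta\in(0,1)$ there are $c_\vartheta,\alpha_\vartheta>0$ with the following property. If (1.2)–(1.5) hold with $\beta=1$, and if $\alpha\ge\alpha_\vartheta$, $k\delta\alpha\le2\pi\vartheta$ and $0<\tau\le c_\vartheta$, then Algorithm 1.1 converges.*

**Proof.** The three norms now coincide. Choose $\alpha_\vartheta$ so that $2k\sin(\pi/k)\ge\pi(1+\vartheta)$ whenever $k\ge\alpha_\vartheta$. We claim that

$$
2k\sin(\pi|n|/k)-t\alpha\ge\tfrac12(1-\vartheta)|n|\qquad\text{for }1\le|n|\le k/2 .
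$$

For $|n|\ge2$, the left side is at least $4|n|-2\pi$. For $|n|=1$ and $k\ge\alpha_\vartheta$, it is at least $\pi(1-\vartheta)$. For $|n|=1$ and $k<\alpha_\vartheta$, it is at least $3$, because $t\alpha\le k/\alpha\le1$. This proves the claim.

Consider an eigenvalue satisfying (3.6). For small $c_\vartheta$, Lemmas 3.3 and 3.5 give $|s_0|\le(1-\vartheta)/4$. Since $s_n=k(e^{2\pi\mathrm in/k}-1)+s_0e^{2\pi\mathrm in/k}$, it follows that $|s_n|-t\alpha\ge(1-\vartheta)|n|/4$. Moreover,

$$
T(\eta_n)g=\frac{\eta_n}{\eta_0}(s_n+tA)^{-1}(s_0+tA)v .
$$

Hence $|\Sigma g|\le C(1-\vartheta)^{-1}|v|$. After decreasing $c_\vartheta$, Lemma 3.5 gives $|\zeta|<1$. $\square$

## 4 Analysis of the resonances

Our examples are complex problems. They are real problems with respect to the inner product $\operatorname{Re}(\cdot,\cdot)$, and the symmetric part of an operator is then its Hermitian part. Every eigenvalue of the complex iteration is an eigenvalue of the real one. Lemma 3.2 holds for complex problems with the same proof.

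We begin with a single resonance.

**Proposition 4.1.** *Let $H_1=H_2=\mathbb C$, $A_0=B=Q_B=1$ and $A=1+\mathrm i\omega$ with $\omega>0$. Let $\delta\le1/(1+\omega^2)$, and suppose that*

$$
k\arctan\frac{\delta\omega}{1-\delta}=2\pi. \tag{4.1}
$$

*Put $\rho=(1-2\delta+\delta^2(1+\omega^2))^{k/2}$ and $q=(1-\rho)/(1+\rho)$. Then the spectral radius of (3.2) exceeds one if and only if*

$$
\tau>2q\,\frac{1+\omega^2}{q^2+\omega^2}. \tag{4.2}
$$

**Proof.** By (4.1), $E=\rho\in(0,1)$. The characteristic equation is

$$
\zeta+\rho/\zeta=1+\rho-\tau(1-\rho)/A .
$$

The left side maps $|\zeta|>1$ onto the exterior of the ellipse with semiaxes $1+\rho$ and $1-\rho$. The right side lies in this exterior exactly when

$$
\Big(1-\frac{\tau q}{1+\omega^2}\Big)^2+\frac{\tau^2\omega^2}{(1+\omega^2)^2}>1 ,
$$

which is (4.2). $\square$

The next result shows that the logarithm in Theorem 3.1 is necessary.

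**Theorem 4.1.** *There is an absolute constant $N_0$ with the following property. Let $N=\lfloor\min\{\alpha,\beta\}^{1/8}\rfloor\ge N_0$, and let $\delta$ satisfy (1.5). Then there are a problem satisfying (1.2)–(1.4) and an integer $k$ for which (3.2), with $\tau=1000/(\alpha\log N)$, has an eigenvalue of modulus greater than one.*

**Remark 4.1.** By (3.7), $s_0\approx-\tau(v,g)\,(1-\tau(\Sigma g,g))$. We arrange that $(v,g)$ has size $1/\alpha$ and is almost purely imaginary, with real part of size $1/\alpha^2$. We also make the first $N$ terms of $\Sigma$ resonate, so that $\operatorname{Im}(\Sigma g,g)$ has size $\log N$. The resulting rotation pushes $s_0$ into the right half plane.

**Proof (of Theorem 4.1).** Put $\ell=\alpha/5$, so that $\ell\ge N^8/5$ and $\beta\ge N^8$. All asymptotic statements refer to $N\to\infty$ and are uniform in the other parameters.

*Step 1: the problem.* Let $H_1=\mathbb C^{N+1}$ with standard basis $e_0,\dots,e_N$, and let $H_2=\mathbb C$. Put $a=2\pi N/\ell$ and $h_N=\sum_{j=1}^N1/j$. Define a skew-Hermitian matrix $K$ and a vector $b$ with positive entries by

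$$
Ke_0=\mathrm i\pi e_0,\quad b_0^2=\frac{\pi(Nh_N-1)}{\ell},\qquad
Ke_j=-2\pi\mathrm ij\,e_j,\quad b_j^2=a\quad(1\le j\le N).
$$

For $u=K^{-1}b$, direct computation gives

$$
(u,b)=\frac{\mathrm i}{\ell},\qquad |b|^2\le\frac{10N^2}{\ell},\qquad \frac{a}{4\pi^2}\le|u|^2\le\frac{2N^2}{\ell}.
$$

Let $P$ be the orthogonal projection onto $u^\perp$, and set

$$
S=bb^*+aP+(\ell|u|)^{-2}(I-P).
$$

Since $1/(2N^2\ell)\le(\ell|u|)^{-2}\le a$, the spectrum of $S$ lies in $[1/(2N^2\ell),\,17N^2/\ell]$.

Choose $k=\lfloor1/(2N^2\ell\delta)\rfloor$. By (1.5),

$$
k\ge\ell N^6,\qquad \frac1{4N^2\ell}\le t\le\frac1{2N^2\ell}.
$$

Define

$$
A=(S+K)/t,\qquad B^Ty=yb/\sqrt t,\qquad A_0=I,\qquad Q_B=1 .
$$

Then $I\le A_s\le68N^4I$, which gives (1.3). Since $S\ge bb^*$, we have $BA_s^{-1}B^T=(S^{-1}b,b)\in(0,1]$, which gives (1.4).

To verify (1.2), write $x=p+\lambda u$ with $p\perp u$. Then

$$
\begin{aligned}
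(Sx,x)&=|(x,b)|^2+a|p|^2+|\lambda|^2/\ell^2,\\
(Kx,x)&=(Kp,p)+\lambda(b,p)-\bar\lambda(p,b)+|\lambda|^2(b,u).
\end{aligned}
$$

Since $(p,b)=(x,b)-\mathrm i\lambda/\ell$ and $K$ has norm $\ell a$,

$$
|(Kx,x)|\le\ell a|p|^2+2|\lambda||(x,b)|+3|\lambda|^2/\ell\le4\ell\,(Sx,x).
$$

As $K$ is skew-Hermitian, (1.2) holds with the constant $1+4\ell\le\alpha$.

*Step 2: the resolvent.* Let $W(s)=(s+S+K)^{-1}$ and $m(s)=(W(s)b,b)$. Let $\|\cdot\|_S$ and $\|\cdot\|_{S^{-1}}$ be the norms induced by $S$ and $S^{-1}$. We have $S\ge tI$ and $\|b\|_{S^{-1}}\le1$.

For $\operatorname{Re}s\ge-t/2$, the Hermitian part of $s+S+K$ is at least $S/2$. So $W(s)$ and $W(s)^*$ have norm at most $2$ from $\|\cdot\|_{S^{-1}}$ to $\|\cdot\|_S$. The resolvent identity gives

$$
|m(s)-m(s')|\le4|s-s'|/t\qquad\text{for }\operatorname{Re}s,\ \operatorname{Re}s'\ge-t/2. \tag{4.3}
$$

Let $|s|\le t/2$. From $Ku=b$ we get

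$$
Wb=u-W(s+S)u,\qquad W^*b=W^*(\bar s+S)u-u .
$$

Here $\|(s+S)u\|_{S^{-1}}\le\frac32\|u\|_S$, and likewise for $\bar s$. Thus $\|W^*b\|_S\le4\|u\|_S$. Since $m(s)=(u,b)-((s+S)u,W^*b)$ and $\|u\|_S^2=2/\ell^2$,

$$
|m(s)-\mathrm i/\ell|\le12/\ell^2\qquad\text{for }|s|\le t/2. \tag{4.4}
$$

Next, let $s=2\pi\mathrm ij$ with $1\le j\le N$, and let $w=W(s)b$. Then $\operatorname{Re}m(s)=\|w\|_S^2$ and $|m(s)|\le\|w\|_S$. Testing $(s+S+K)w=b$ with $e_j$ gives $(Sw,e_j)=\sqrt a$, while $\|e_j\|_S^2\le2a$. Therefore

$$
\operatorname{Re}m(2\pi\mathrm ij)\ge\tfrac12,\qquad |m(2\pi\mathrm ij)|\le1\qquad(1\le j\le N). \tag{4.5}
$$

Finally, $S\le\frac12I$ for large $N$. If $s$ has distance $d\ge1$ from the spectrum of $-K$, a Neumann series gives

$$
|m(s)|\le2|b|^2/d. \tag{4.6}
$$

*Step 3: the unstable eigenvalue.* We have $\tau=200/(\ell\log N)$. Let $s$ range over the disc $\Delta=\{|s|\le2\tau/\ell\}$, on which $|s|=O(tN^{-6})$. For $-k/2<n\le k/2$, put

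$$
\eta_n=(1+s/k)e^{2\pi\mathrm in/k},\qquad s_n=k(\eta_n-1),\qquad
\Gamma(s)=\sum_{n\ne0}\frac{\eta_nm(s_n)}{s_n}.
$$

We have $|s_n|\ge4|n|-|s|$ for all $n$, and

$$
|s_n-2\pi\mathrm in|\le|s|+2\pi^2n^2/k=O(tN^{-2})\qquad\text{for }|n|\le2N .
$$

By (4.3), the term of $\Gamma$ with index $n\in\{1,\dots,N\}$ equals $(m(2\pi\mathrm in)+O(N^{-2}))/(2\pi\mathrm in)$.

For any other $n\ne0$, consider the distance from $s_n$ to the spectrum $\{-\mathrm i\pi,2\pi\mathrm i,\dots,2\pi\mathrm iN\}$ of $-K$. It is at least $1$ if $|n|\le2N$, and at least $|n|/2$ if $|n|>2N$. By (4.6), these terms contribute $O(N|b|^2)=o(1)$ in total.

Thus $\Gamma$ is continuous on $\Delta$. By (4.5) and $4\pi<13$, for large $N$,

$$
|\Gamma(s)|\le\log N,\qquad -\operatorname{Im}\Gamma(s)\ge\tfrac1{13}\log N. \tag{4.7}
$$

Since $BT(\eta_n)B^T=\eta_nm(s_n)$, equation (3.6) for $\zeta=\eta_0^k$ becomes

$$
s=-\frac{\tau\eta_0m(s)}{1+\tau\Gamma(s)}. \tag{4.8}
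$$

By (4.4), $|\eta_0m(s)-\mathrm i/\ell|\le13/\ell^2$. By (4.7), $|\tau\Gamma|\le200/\ell$. The right side of (4.8) therefore maps $\Delta$ continuously into itself, and has a fixed point by Brouwer's theorem. At this point,

$$
\frac{\operatorname{Re}s}{\tau}\ge-\frac{\tau\operatorname{Im}\Gamma(s)}{\ell}-\frac{13}{\ell^2}-O(\ell^{-3})
\ge\frac{200/13-13-o(1)}{\ell^2}>0 .
$$

Hence $|\eta_0|>1$, and Lemma 3.2 shows that $\zeta=\eta_0^k$ is an eigenvalue. $\square$

**Proof (of Theorem 1.1).** We first prove (1.7). Let $\kappa=\sqrt{\alpha^2-1}$, and let $k$ be the least integer with $k\arctan(\delta\kappa/(1-\delta))\ge2\pi$. Choose $\omega\le\kappa$ satisfying (4.1). Since $\delta\kappa\le1/\alpha$, we have $k\delta\alpha\to2\pi$ and $\omega/\alpha\to1$, uniformly in $\delta$. In Proposition 4.1, therefore,

$$
2q=(1+o(1))\log(1/\rho)=(1+o(1))\,\pi(2-\delta\alpha^2)/\alpha .
$$

This gives the upper bound in (1.7).

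For the lower bound, fix $\vartheta\in(0,1)$. When $\beta=1$,

$$
|Rx|^2\le\big(1-\delta(2-\delta\alpha^2)\big)|x|^2 .
$$

So Algorithm 1.1 is Algorithm 2.1 with $\Psi_i=(I-E)A^{-1}$ and $\varepsilon=\exp(-t(2-\delta\alpha^2)/2)$. If $t\alpha\ge2\pi\vartheta$, Theorem 2.1 gives convergence for

$$
\tau<2\tanh\frac{\pi\vartheta(2-\delta\alpha^2)}{2\alpha}.
$$

For large $\alpha$, Proposition 3.1 covers these values of $\tau$ when $t\alpha\le2\pi\vartheta$. Letting $\alpha\to\infty$ and then $\vartheta\to1$ proves (1.7).

The lower bound in (1.6) is Theorem 3.1. The upper bound follows from Theorem 4.1 if $\min\{\alpha,\beta\}\ge N_0^8$. Otherwise $\Lambda$ is bounded, and it suffices to show that $\tau^*\le C/\alpha$. For large $\alpha$ this follows from (1.7), because $\tau^*(\alpha,\beta,\delta)\le\tau^*(\alpha,1,\delta)$. For bounded $\alpha$ it follows from $\tau^*\le2$: when $A=B=1$, an eigenvalue tends to $1-\tau$ as $k\to\infty$. $\square$

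## 5 Application to the Oseen equations

The matrices of Theorem 4.1 were built for the purpose, and we do not claim that the logarithm occurs in discretized flow problems. The resonance of Proposition 4.1 does occur. Consider

$$
-\nu\Delta\mathbf u+\partial_1\mathbf u+\nabla p=\mathbf f,\qquad \nabla\cdot\mathbf u=0
$$

on the $2\pi$-periodic square, with mean zero velocity and pressure. Use a Fourier–Galerkin discretization containing the wave vectors $\pm(1,0)$. Take $A_0=-\nu\Delta$ and $Q_B=\nu^{-1}I$. Then (1.2)–(1.4) hold with

$$
\alpha^2=1+\nu^{-2},\qquad \beta=1,\qquad \gamma=0 .
$$

The modes $\mathbf u=(e^{\mathrm ix_1},0)$ and $p=e^{\mathrm ix_1}$ span an invariant subspace. After rescaling, the iteration on it is that of Proposition 4.1 with $\omega=1/\nu$.

For a concrete case, take $\nu=0.01$ and $\tau=0.1$, the outer step size used in the experiments of [7]. Let

$$
\delta=\frac{\tan(\pi/1000)}{100+\tan(\pi/1000)}\approx3.1415\cdot10^{-5}.
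$$

Then $\delta<1/(3\alpha^2)$, and (4.1) holds with $k=2000$. Evaluating the formulas above gives the following.

| Inner steps | Algorithm 1.1 | Reason |
|---|---|---|
| $k=1$ | converges | [7], or Proposition 5.1 below |
| $k=2000$ | diverges | the right side of (4.2) is about $0.053$ |
| $k\ge4000$ | converges | Theorem 2.1, with $\varepsilon<0.9<19/21$ |

The resonance arises because the update of $Y$ samples only the last inner iterate. As in the mollified impulse method [13], averaging removes it.

**Proposition 5.1.** *Assume (1.2)–(1.5). In the update of $Y$ in Algorithm 1.1, replace $X_{i+1}$ by $\bar X=k^{-1}\sum_{j=1}^kX^j$, keeping $X_{i+1}=X^k$. The resulting method converges for every $k\ge1$ and every $\tau\in(0,1)$.*

**Proof.** Let $x^j$ and $\bar x$ be the errors of $X^j$ and $\bar X$, and let $g=B^Ty_i$. Put $n(x)=|x|^2-\delta\|x\|^2$, which is nonnegative by (3.3). Since $x^{j+1}+\delta g=Rx^j$, (3.3) also gives

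$$
n(x^{j+1})+\delta\|x^{j+1}\|^2+2\delta(Bx^{j+1},y_i)+\delta^2|g|^2\le n(x^j).
$$

Moreover,

$$
\frac t\tau\big(|y_{i+1}|^2-|y_i|^2\big)=2t(B\bar x,y_i)+t\tau|B\bar x|^2,\qquad t|B\bar x|^2\le\delta\sum_{j=1}^k\|x^j\|^2 .
$$

Summing over $j$, we see that the nonnegative quantity $n(x_i)+(t/\tau)|y_i|^2$ decreases in each outer step by at least

$$
(1-\tau)\delta\|x_{i+1}\|^2+t\delta|B^Ty_i|^2 .
$$

Hence $x_i\to0$ and $B^Ty_i\to0$. By (2.2), $y_i\to0$. $\square$
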